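# The price of not averaging in non-smooth stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that stochastic gradient descent is run on a non-smooth convex function with no stopping time fixed in advance. Every predetermined sequence of step sizes then loses a logarithmic factor against averaging, even without noise. We study what happens when each step size may be an arbitrary function of the earlier subgradients.

Without noise, the loss disappears. We give rules under which *every* iterate has error $O(1/t)$ for strongly convex functions and $O(1/\sqrt t)$ for Lipschitz functions.

With noise, no rule removes it. If the noise has norm at most $\sigma$, every rule has an instance on which, with probability $9/10$, some iterate $t\le T$ has error $\Omega(\Lambda/t)$, respectively $\Omega(\sqrt{\Lambda/t})$. Here $\Lambda=1+\log T/\log(\sigma^{-1}\log T)$. Our upper bounds match this up to constants when $\sigma\le 1/\mathrm{polylog}(T)$, and up to a factor $\log\log T$ in $\Lambda$ for all $\sigma$.

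## 1 Introduction

On a non-smooth convex function, a suitable average of the iterates of stochastic gradient descent (SGD) attains the optimal error. This error is $O(1/\sqrt t)$ for Lipschitz functions [10], and $O(1/t)$ if the function is also strongly convex [12]. Shamir [13] asked whether the averaging is needed. Shamir and Zhang [14] proved that, with the standard step sizes, the iterates themselves lose at most a factor $\log t$ in expectation. Harvey, Liaw, Plan and Randhawa [3] extended this to high probability and showed that the loss does occur, even with exact subgradients.

Later work changed the step sizes. Jain, Nagaraj and Netrapalli [4] removed the loss at one stopping time known in advance, and Zamani and Glineur [15] found the exact deterministic rate for that setting. For an unknown stopping time, predetermined step sizes are now understood. The best rate is $\sqrt{\log(t)/t}$ for Lipschitz functions, by Kornowski and Shamir [6], and $\log(t)/t$ for strongly convex functions [11]. Both rates are the same with and without noise.

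These lower bounds fit a function to a given sequence of step sizes. They leave open whether an algorithm could notice that its error is growing and slow down. Methods whose query points are optimal at all times are known [2, 9], but they build averaging into the update. So the original question remains:

> Can any way of choosing the step sizes make the iterates of SGD as good as their average, whenever we stop?

We answer this for all rules that compute the step size from the past. The answer is yes without noise and no with noise, and we quantify the transition between the two. In particular, the agreement between deterministic and stochastic gradient descent found in [3, 6, 11] is a feature of predetermined step sizes.

## 2 Preliminaries

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. Let $f$ be convex and $1$-Lipschitz on $\mathcal X$, with minimizer $x^*$, and write $\operatorname{err}(x)=f(x)-f(x^*)$. In the *Lipschitz case*, $\mathcal X$ has diameter at most $1$. In the *strongly convex case*, $f$ is $1$-strongly convex. Norms are Euclidean and logarithms are natural.

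SGD starts from $x_1\in\mathcal X$ and iterates
$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\hat g_t).$$
An oracle of *noise level* $\sigma\in[0,1]$ returns $\hat g_t=g_t-\hat z_t$. Here $g_t\in\partial f(x_t)$ is the conditional mean of $\hat g_t$ given the past, $\|g_t\|\le1$, and $\|\hat z_t\|\le\sigma$. As in [3], the oracle may depend on the past.

A *rule* specifies each $\eta_t\ge0$ as a measurable function of $\mathcal X,x_1,\hat g_1,\dots,\hat g_{t-1}$. Its time and memory are unrestricted.

Since $\|\hat g_t\|\le2$, we have $\|x_{t+1}-x_t\|\le2\eta_t$ and
$$2\eta_t\langle\hat g_t,x_t-z\rangle\le\|x_t-z\|^2-\|x_{t+1}-z\|^2+4\eta_t^2\qquad\text{for all }z\in\mathcal X.\tag{1}$$

We use Azuma's inequality in the following form. Let $D_i$ be martingale differences with $|D_i|\le c_i$, where the $c_i$ are predictable and $\sum c_i^2\le V$. Then some partial sum exceeds $a$ with probability at most $e^{-a^2/2V}$.

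## 3 Our Contributions

### 3.1 Upper bounds

**Theorem 3.1.** *In each of the two cases there is a rule such that, for $\sigma=0$ and every $t\ge1$,*
$$\operatorname{err}(x_t)=O(1/t)\ \ \text{(strongly convex case)},\qquad \operatorname{err}(x_t)=O(1/\sqrt t)\ \ \text{(Lipschitz case)}.$$

These rates are optimal among all first-order methods [10], and no predetermined step sizes attain them [6, 11]. The theorem is the noiseless case of the next one.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds. For $\sigma\in[0,1]$ and $\delta\in(0,1)$, let*
$$\Lambda^+(t)=\begin{cases}1+\dfrac{\log t}{\log(1/\sigma)}&\text{if }\sigma\le(C\log(2t/\delta))^{-15},\\[2mm] \log(2t/\delta)&\text{otherwise.}\end{cases}$$
*In each case there is a rule, depending only on $\sigma$ and $\delta$, such that with probability at least $1-\delta$, for all $t\ge1$ simultaneously,*
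$$\operatorname{err}(x_t)=O\big(\Lambda^+(t)/t\big)\ \ \text{(strongly convex case)},\qquad \operatorname{err}(x_t)=O\big(\sqrt{\Lambda^+(t)/t}\big)\ \ \text{(Lipschitz case)}.$$

### 3.2 Lower bounds

**Theorem 3.3.** *Let $T\ge16$, let $\sigma\in(0,1]$, and set*
$$\Lambda=1+\frac{\log T}{\log(\sigma^{-1}\log T)}.$$
*In each case and for every rule, there is an instance of noise level $\sigma$ and dimension at most $T^2$ with the following property. With probability at least $9/10$, some $t\le T$ has*
$$\operatorname{err}(x_t)=\Omega(\Lambda/t)\ \ \text{(strongly convex case)},\qquad \operatorname{err}(x_t)=\Omega\big(\sqrt{\Lambda/t}\big)\ \ \text{(Lipschitz case)}.$$
*The rule may depend on $T$ and $\sigma$. The constants are absolute.*

**Remark 3.4.** Take $\delta=1/2$ in Theorem 3.2. For $\sigma\le(C\log4T)^{-15}$ the two theorems match, and the optimal overhead is
$$\Theta\Big(1+\frac{\log T}{\log(1/\sigma)}\Big).$$
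Over all noise levels, the overhead is bounded exactly when $\sigma\le T^{-\Omega(1)}$. For constant $\sigma$ it lies between $\log T/\log\log T$ and $\log T$, and we do not close this gap.

**Remark 3.5.** Averaging has overhead $O(\log\log T)$ under the same criterion. To see this, report the suffix average from the latest power of two, and take a union bound in the high probability estimates of [3]. So with constant noise, averaging beats every rule.

Our criterion requires all iterates up to time $T$ to be good at once, which is what stopping at a data-dependent time requires. Theorem 3.3 makes no claim about the expected error at one fixed time. Its dimension grows with $T$; see [1] for the role of the dimension under constant step sizes.

## 4 Techniques

**Upper bound.** The analysis of Shamir and Zhang [14] compares an iterate with earlier ones. Our rule performs such comparisons while it runs. Without noise,
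$$f(x_t)\le f(x_s)+\langle g_t,x_t-x_s\rangle,$$
so a shortest path computation gives a certified bound $v_t\ge\operatorname{err}(x_t)$. Given an error budget $\beta$, the rule takes a step proportional to $\beta-v_t$. This keeps the error within budget.

The difficulty is to show that the rule does not stall. By (1), while $v_t$ stays above a threshold, its average excess is only of the order of the current step size. So, as in the John–Nirenberg inequality [5], the time spent near the budget decays geometrically.

With noise, a single subgradient cannot be compared reliably with a distant iterate. We instead compare averages over windows whose lengths differ by a power of $1/\sigma$. A certificate then has about $\log T/\log(1/\sigma)$ links, and each link costs about one step size.

**Lower bound.** In the example of [3], the error rises because subgradients keep pushing back on coordinates that were raised earlier. A rule can see this. We therefore use two forces.

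- A *public* force always pushes on recently raised coordinates. It creates enough slack in the subgradient inequality for $f$ to rise by about one step size.
- A *hidden* force pushes on a long window of older coordinates. It makes that rise permanent, which frees the public force for the next rise.

The hidden force is spread over many coordinates and acts only briefly, so weak noise conceals it. We repeat this at about $\Lambda$ nested scales.

A rule can disrupt the public force by taking small steps. A volume argument shows that it cannot do so at most scales without stalling. The instance guesses a set of undisturbed scales, and it has enough attempts for one guess to be right.

## 5 Lower bound on the error of the iterates

We prove Theorem 3.3. Our instances have Lipschitz constant at most $10$ and diameter at most $4$; Appendix C rescales them. If $\Lambda$ is bounded by a constant, the theorem holds at $t=1$. So assume that $\Lambda$, and hence $T$, is large.

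Let $M$ be the least multiple of $4$ that is at least $\sigma^{-2}\log^{10}T$, and set
$$L=\Big\lfloor\frac{\log T}{50\log M}\Big\rfloor-2,\qquad n=M^{L+2},\qquad \zeta=\frac{\sigma}{\log^3T}.$$
Then $L$ is within a constant factor of $\Lambda$, and $n\le T^{1/50}$. For a small absolute constant $c$, define:

| | $\mu$ | $T_0$ | $\theta_t$ |
|---|---|---|---|
| strongly convex case | $1$ | $\lceil\sqrt T\rceil$ | $c/t$ |
| Lipschitz case | $0$ | $\lceil T/L^2\rceil$ | $c/\sqrt{Lt}$ |

Put $E_t=L\theta_t/1000$ and $\Gamma=\sum_{t=T_0}^T\theta_t$. Our goal is to find $t\le T$ with $\operatorname{err}(x_t)\ge E_t$. In both cases,
$$n\theta_{T_0}\le T^{-1/3},\qquad n^6\theta_{T_0}\le\Gamma,\qquad\theta_{T_0}\Gamma\le2c^2.\tag{2}$$

The function is $f(x^\circ,p)=f^\circ(x^\circ)+\Phi(p)$, on the product of a set $\mathcal X^\circ$ and a unit ball. The simple part $f^\circ$, given in Section 5.4, penalizes steps that are too large or too small. The main work concerns $\Phi$.

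### 5.1 The function

For each $s\in[T_0,T]$, the vector $p$ has its own group of coordinates $(u,y)\in\mathbb R^n\times\mathbb R^n$. When discussing group $s$ we write $\theta=\theta_s$ and $\tau=L\theta$.

The indices $0,\dots,n-1$ are called *tokens*. For $1\le k\le L$, a *level-$k$ block* is an interval of tokens $[iM^k,(i+1)M^k)$. If a level-$k$ block $B$ has at least $M^{k+1}$ tokens before it, let $W(B)$ be the last $M^{k+1}$ of them.

A *plan* is a pair $\omega=(m^*,S)$, where $m^*$ is a token and $S$ is a set of at least $L/5$ levels. For $k\in S$, let $B_k$ be the level-$k$ block containing $m^*$, and let $c_k$ be its midpoint. We require that $W(B_k)$ exists and that $m^*$ lies in the last quarter of $B_k$. There are at most $n2^L\le n^2$ plans.

Given a plan, define for $0\le m\le m^*$
$$h_k(u)=\frac1{M^{k+1}}\sum_{j\in W(B_k)}(u_j-\theta)_+,\qquad H_m(u)=\frac1{40}\sum_{k\in S}\frac{(m-c_k)_+}{M^k}\,h_k(u).$$
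For $\pi\in[0,3/L]^n$ with $\sum_j\pi_j\le1$, define
$$P(\pi,y)=\sum_j\pi_j\big(\max\{y_j,\theta/2\}-\theta\big)-\frac\tau2\|\pi\|^2 .$$
Call $(m,\pi)$ *admissible* if $m\le m^*$ and
$$\sum_{i\le j<m}\pi_j\ge\min\Big\{1,\frac{m-i}{2M^k}\Big\}\quad\text{for all }0\le i<m\text{ and all }k\in S\text{ with }c_k<m.\tag{3}$$
Set
$$F_\omega(u,y)=\max_{(m,\pi)\text{ admissible}}\big[P(\pi,y)+H_m(u)\big].$$
We also allow $\omega=\varnothing$, meaning no plan, with $F_\varnothing(u,y)=\max_\pi P(\pi,y)$. Each $F_\omega$ is convex and vanishes at the origin. The subgradients of $H_m$ have norm at most $1/M$.

Choose $\omega_s$ independently for each $s$. With probability $n^{-2}$ it is a uniformly random plan, and otherwise it is $\varnothing$. Let $G_s$ be $F_{\omega_s}-\theta_s/2$ applied to group $s$, and let
$$\Phi(p)=\max\{0,\max_sG_s(p)\}+\operatorname{dist}(p,\text{nonnegative orthant})+\frac\mu2\|p\|^2.$$
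Its minimum is $\Phi(0)=0$. It suffices to prove the theorem for this random instance, since some fixed choice of the $\omega_s$ then does at least as well.

### 5.2 The oracle

The oracle can compute $\eta_t$ before it answers, because the rule is fixed. We describe the $p$-component of its answer. It always contains the term $\mu p$, and we list only the other terms.

We start at $p=0$, and nothing happens before time $T_0$. After that, time is divided into consecutive *rounds*. A round starting at time $s$ uses group $s$. It has a building stage followed by a cleanup stage.

**Building.** The oracle keeps a *count* $m$, initially $0$. Tokens $j\ge m$ have $u_j=y_j=0$. Let $\lambda$ be the least number that is at least $\theta$ and satisfies $\sum_j(y_j-\lambda)_+\le\tau$. Define
$$\pi^*_j=\frac{(y_j-\lambda)_+}\tau,\qquad Y(m)=2\theta+\frac\theta L\,\#\{k:\ m\text{ is not in the first quarter of its level-}k\text{ block}\}.$$
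We will always have $y_j\le4\theta$. The optimality conditions then show that $\pi^*$ maximizes $P(\cdot,y)$. If $\lambda\ge2\theta$, then $\sum_j\pi_j^*=1$ and $P(\pi^*,y)\ge\lambda-\theta\ge\theta$.

Think of $y_j$ as a height, of $\lambda$ as a water level, and of $Y(m)$ as the intended water level. For a block $B$, let $Y(B)$ be the value of $Y$ at its first token.

The answer has three terms.

1. *Drain.* If $P(\pi^*,y)>\theta/2$, add $\pi^*$ on the $y$-coordinates.
2. *Deposit.* If $\lambda\le Y(m)$ and $\eta_t\ge10^5\theta$, take the next $\min\{\lceil1000\eta_t/\theta\rceil,\,n-m\}$ tokens. Add $-4\theta/\eta_t$ on their $u$- and $y$-coordinates, which raises these to exactly $4\theta$. Advance the count past these tokens.
3. *Noise.* Let $B$ be the level-$k$ block containing $m$. Level $k$ is *on* if $W(B)$ exists and this is among the first $M^k$ steps with count in $B$. For each level that is on, add $\zeta\xi_kM^{-(k+1)/2}\mathbf 1_{W(B)}$ on the $u$-coordinates. The $\xi_k$ are fresh independent random signs.

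The stage ends when the count reaches $n$, in which case the round is *completed*. It also ends after $\lceil10^{-9}n\rceil$ steps, or as soon as some $u_j$ with $j<m$ leaves $[3\theta,5\theta]$.

If $\omega_s=\varnothing$, the signs are unbiased. Now let $\omega_s=(m^*,S)$. A state *fits* this plan if $m\le m^*$ and, for every $k\in S$ with $c_k<m$,
$$\text{level }k\text{ is on}\qquad\text{and}\qquad\lambda\ge Y(B_k)+\frac\theta{2L}.$$
If the state does not fit, building ends at once. If it fits and $m=m^*$, the round *succeeds*. Otherwise the oracle biases the signs so that
$$\mathbb E\,\xi_k=\frac{(m-c_k)_+}{40\,\zeta\,M^kM^{(k+1)/2}}\quad(k\in S),\qquad \mathbb E\,\xi_k=0\quad(k\notin S).\tag{4}$$
The noise term then has mean $\nabla H_m(u)$. It deviates from its mean by at most $2L\zeta\le\sigma$.

**Cleanup.** While $G_s>0$, add a subgradient of $P(\pi,y)+H_m(u)$ for a maximizing pair $(m,\pi)$, taking slope zero at each kink. The round ends when $G_s\le0$.

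**Halting.** The *charge* is the sum of $n\theta_s$ over the rounds started so far. The process halts at time $T$, or before answering at time $t$ if any of the following holds:

- $\eta_t>L\theta_t/10$;
- a round succeeds;
- the charge exceeds $C_1\Gamma$, where $C_1=2\cdot10^{10}$.

After halting, the oracle returns exact subgradients of $\Phi$.

### 5.3 Analysis of the rounds

**Lemma 5.1.** *Until the process halts, the following hold.*

1. *During building, $0\le y_0\le\dots\le y_{m-1}\le4\theta$, and a height never increases after its deposit.*
2. *The step sizes sum to at most $5n\theta$ in a building stage and at most $213n\theta$ in a round.*
3. *We have $p\ge0$ and $\|p\|<1$, and $G_{s'}\le0$ for every group $s'$ other than the current one.*

*Proof.* Since $\eta_t\le\tau/10$ and $\tau\le1$, the map $y\mapsto(1-\mu\eta_t)y-\eta_t(y-\lambda)_+/\tau$ is nondecreasing and fixes $0$. This gives (1).

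Call a building step *low* if $\lambda\le Y(m)$. Any other step drains $\eta_t$ from $\sum_jy_j$, so those steps sum to at most $4n\theta$. Deposit steps sum to at most $n\theta/1000+\tau$. The remaining low steps are each smaller than $10^5\theta$. Hence
$$\sum_{\text{low steps}}\eta_t\le n\theta/700.\tag{5}$$
This proves the bound for building. A building step changes a deposited $u_j$ by at most $\theta$. So building ends with $u\ge0$ and $\|(u,y)\|^2\le52n\theta^2$.

Consider a cleanup step at $q=(u,y)$, with subgradient $g$ from the pair $(m,\pi)$. Then
$$\langle g,q\rangle\ge F_\omega(q)+\tfrac\tau2\|\pi\|^2\ge\tfrac\theta2+\tfrac\tau2\|\pi\|^2,\qquad\|g\|^2\le\|\pi\|^2+M^{-2}.$$
Therefore
$$\|(1-\mu\eta_t)q-\eta_tg\|^2\le\|q\|^2-\eta_t\langle g,q\rangle+\eta_t^2\|g\|^2\le\|q\|^2-\eta_t\theta/4.$$
So the cleanup steps sum to at most $208n\theta$, which proves (2).

In cleanup, $g$ lowers $y_j$ only if $y_j>\theta/2$, and then by at most $0.3\theta$. It lowers $u_j$ only if $u_j>\theta$, and then by at most $\tau/M$. Thus $p\ge0$. By (2), $\|p\|^2\le52\,\theta_{T_0}C_1\Gamma<1$ for small $c$, so the projection never acts on $p$. Finally, an idle group can only shrink towards the origin, and the convex set $\{G_{s'}\le0\}$ contains the origin. ∎

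**Lemma 5.2.** *The mean of every answer is a subgradient of $\Phi$.*

*Proof.* The deposit term is nonpositive and supported on zero coordinates. Its squared norm is at most $2\cdot(2000\eta_t/\theta)(4\theta/\eta_t)^2\le1$. It is therefore a subgradient of the distance to the orthant. By Lemma 5.1(3), this settles cleanup steps and rounds with no plan.

It remains to consider a building state that fits a plan. We show that $(m,\pi^*)$ attains the maximum defining $F_\omega$. This suffices for the following reason. If some $k\in S$ has $c_k<m$, then $\lambda\ge2\theta$, so $G_s>0$ and the drain term is present. If not, then $H_m\equiv0$, and the drain term is present exactly when $G_s>0$.

*The pair is admissible.* Let $k\in S$ with $c_k<m$. A deposit adds at most $100L\le M/4$ tokens. So the first count $m'$ attained in $B_k$ is among its first $M/4$ tokens, and $Y(m')=Y(B_k)$.

The step that advanced the count from $m'$ had $\lambda\le Y(B_k)$. At that moment at most $\tau/(\theta/2L)=2L^2$ heights exceeded $Y(B_k)+\theta/2L$. Hence $\pi^*$ is now supported on at most $M^k+2L^2\le2M^k$ tokens. It sums to $1$ and is nondecreasing on $[0,m)$, which gives (3).

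*The pair is optimal.* Let $(m',\pi)$ be admissible. If $m'\le m$, then $H_{m'}\le H_m$ and $P(\pi,y)\le P(\pi^*,y)$.

Suppose instead that $\Delta=m'-m>0$, and put $\alpha=\sum_{m\le j<m'}\pi_j$. These tokens have $y_j=0$, so deleting their weights raises $P$ by at least $\theta\alpha/2$. Thus
$$P(\pi,y)\le P(\pi^*,y)-\theta\alpha/2.$$
Let $S'$ be the set of $k\in S$ with $c_k<m'$ and $h_k(u)>0$. Since $h_k(u)\le4\theta$,
$$H_{m'}(u)-H_m(u)\le\frac\theta{10}\sum_{k\in S'}\min\Big\{\frac12,\frac\Delta{M^k}\Big\}.$$
We claim that the sum is at most $5\alpha$, which finishes the proof.

Assume $S'$ is nonempty and let $k_0=\min S'$. By (3), $\alpha\ge\min\{1,\Delta/2M^{k_0}\}$. So the terms $k_0$ and $k_0+1$ are each at most $2\alpha$. Since $h_{k_0}(u)>0$, the count has entered $W(B_{k_0})$, so $\Delta\le2M^{k_0+1}$. The remaining terms thus sum to at most $2\Delta/M^{k_0+2}\le\alpha$. ∎

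When a round succeeds, $(m^*,\pi^*)$ is admissible and each $h_k(u)\ge2\theta$. Hence
$$\Phi(p)\ge\frac1{40}\cdot\frac L5\cdot\frac14\cdot2\theta-\frac\theta2\ge\frac{L\theta}{1000}\ge E_t.\tag{6}$$

The next lemma shows that a completed round always has a plan that would have succeeded, whatever the step sizes were.

**Lemma 5.3.** *For every completed building stage there is a plan $(m^*,S)$ such that some step has count $m^*$, and every state up to the first such step fits the plan.*

*Proof.* Call a block $B$ *breached* if $\lambda<Y(B)+\theta/2L$ at some step whose count is in the second half of $B$. At that step $\sum_j(y_j-\lambda)_+\le\tau$. So the tokens in the second quarter of $B$ have lost volume at least
$$\frac{|B|}4\cdot\frac\theta{2L}-\tau\ge\frac{|B|\theta}{9L}$$
from the layer of heights between $Y(B)+\theta/2L$ and $Y(B)+\theta/L$.

This loss occurred while the count was in the last three quarters of $B$, where $Y(m)\ge Y(B)+\theta/L$. A drain removes only heights above $\lambda$. So the loss is due to low steps or to the shrinking term $\mu p$.

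No loss is counted for two blocks. Indeed, if a smaller block $B'$ lies in the second quarter of $B$, then $Y(B')\ge Y(B)+\theta/L$, so their layers are disjoint.

Shrinking removes volume at most $4n\theta\cdot5n\theta$. By (2) and (5), the total loss is therefore at most $n\theta/500$, and
$$\sum_{B\text{ breached}}|B|\le Ln/50.$$

Call $B$ *long* if more than $|B|$ steps have count in $B$. At each level, long blocks contain at most $\lceil10^{-9}n\rceil$ tokens. Blocks without $W(B)$ contain at most $n/M$ tokens.

For a token $m$, let $S(m)$ be the set of levels at which $m$ lies in the last quarter of a block that has $W(B)$ and is neither breached nor long. The average of $|S(m)|$ is at least
$$L\Big(\frac14-\frac1{50}-2\cdot10^{-9}-\frac1M\Big)\ge\frac L5.$$
The set $S(m)$ is constant on each quarter of a level-$1$ block. Each such quarter contains the count of some step, since counts advance by at most $M/4$. So we can take an attained count $m^*$ with $|S(m^*)|\ge L/5$, and set $S=S(m^*)$. ∎

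**Lemma 5.4.** *The charge exceeds $C_1\Gamma$ with probability at most $1/10$.*

*Proof.* Condition on the history up to the start $s$ of a round. The oracle has not yet used $\omega_s$, so $\omega_s$ still has its original distribution. Let $\mathbb P_\omega$ be the law of the round given $\omega_s=\omega$.

For a plan $\omega$, let $A_\omega$ be the event that the building states fit $\omega$ up to and including a state with count $m^*$. On this event, the answers and step sizes are the same functions of the signs under $\mathbb P_\omega$ and under $\mathbb P_\varnothing$. The likelihood ratio is $\prod_i(1+b_i\xi_i)$, where the $b_i$ are the biases in (4).

Level $k$ is biased for at most $M^k$ steps, so
$$\sum_ib_i^2\le\frac L{\zeta^2M}\le\log^{-3}T.$$
The ratio is at least $\exp(\sum b_i\xi_i-\sum b_i^2)$. By Azuma's inequality, it is below $1/2$ with $\mathbb P_\varnothing$-probability at most $T^{-3}$. Therefore
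$$\mathbb P_\omega(\text{success})\ge\tfrac12\big(\mathbb P_\varnothing(A_\omega)-T^{-3}\big).$$
Each plan has probability at least $n^{-4}$. By Lemma 5.3, the round succeeds with probability at least
$$\tfrac12n^{-4}\big(\mathbb P_\varnothing(\text{completed})-n^2T^{-3}\big).$$
At most one round ever succeeds. Summing over $s$, the expected number of completed rounds with no plan is at most $2n^4+1$.

Every other round is of one of four kinds.

- *Rounds with a plan.* Their expected charge is at most $n^{-2}\cdot n\Gamma$.
- *Rounds that use all $\lceil10^{-9}n\rceil$ building steps.* Their starting times are at least $10^{-9}n$ apart and $\theta_t$ decreases. So their charge is at most $10^9\Gamma+n\theta_{T_0}$.
- *Rounds with no plan in which some $u_j$ leaves $[3\theta,5\theta]$.* Shrinking moves $u_j$ by at most $\theta/2$. At each level, $j$ lies in $W(B)$ for at most $M$ blocks. So the squared noise increments of $u_j$ sum to at most $L\tau^2\zeta^2\le\theta^2\log^{-3}T$. By Azuma's inequality and a union bound, the expected number of these rounds is at most $1$.
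- *The last round,* which may be interrupted.

By (2), the expected charge is at most $10^9\Gamma+\Gamma/n+(2n^4+4)n\theta_{T_0}\le2\cdot10^9\Gamma$. Markov's inequality completes the proof. ∎

Combining (6) with Lemmas 5.1 and 5.4, with probability at least $9/10$ one of the following holds:

- **(A)** $\operatorname{err}(x_t)\ge E_t$ for some $t\le T$;
- **(B)** $\eta_t>L\theta_t/10$ for some $T_0\le t<T$;
- **(C)** (B) fails, and $\sum_{t=T_0}^{T-1}\eta_t\le213C_1\Gamma$.

### 5.4 Completing the proof

We choose $f^\circ$ so that (B) and (C) each imply (A). Write $x^\circ=(a,r)$ with $r\in\mathbb R$. For the term $|r|$, the oracle always uses the slope $\operatorname{sign}(r)$, with $\operatorname{sign}(0)=1$. In both cases we will have $\operatorname{err}(x_t)\ge|r_t|$ and
$$\max\{|r_t|,|r_{t+1}|\}\ge\min\{\eta_t,1\}/6.\tag{7}$$
Since $L\theta_t\le1$ for $t\ge T_0$, this shows that (B) implies (A).

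**Strongly convex case.** Let $f^\circ(a,r)=\frac12(\|a\|^2+r^2)+|r|$, with $a$ in the unit ball of $\mathbb R^{T_0}$ and $r\in[-1,1]$. Before projection, the new value of $r$ has absolute value at least $\eta_t-|r_t|$. This gives (7).

Start from $a_1=e_{T_0}$ and $r_1=0$. At each time $t<T_0$, add the noise $\pm\sigma e_t$ to the gradient in $a$, with a fair sign. Then $V_t=\|a_t\|^2$ satisfies
$$V_{t+1}=\min\{1,\ (1-\eta_t)^2V_t+\sigma^2\eta_t^2\}\ge(V_t^{-1}+\sigma^{-2})^{-1}.$$
So $V_{T_0}\ge\sigma^2/T_0\ge T^{-0.6}$, using $\sigma^2\ge1/M$.

Under (C), the later steps are at most $1/2$, and for small $c$ they sum to at most $\frac1{20}\log T$. Since $(1-\eta)^2\ge e^{-4\eta}$ for $\eta\le 1/2$, we get $\operatorname{err}(x_T)\ge V_T/2\ge T^{-0.8}/2\ge E_T$.

**Lipschitz case.** Let $f^\circ(a,r)=\varepsilon a+|r|$ on the unit disk, with $\varepsilon=2E_T$, and start from the origin. Its error is $\varepsilon(1+a)+|r|$.

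The point before projection has norm between $\eta_t-1$ and $1+2\eta_t$. The upper bound gives $|r_{t+1}|\ge(\eta_t-|r_t|)/(1+2\eta_t)$, and hence (7). The lower bound gives $|a_{t+1}|\le|a_t|+\varepsilon\min\{\eta_t,2\}$.

Suppose that (C) holds and (A) fails. By (7), $\min\{\eta_t,2\}\le12E_t$ for all $t<T$. Both $\sum_{t<T_0}E_t$ and $\Gamma$ are $O(c\sqrt{T/L})$, while $\varepsilon=O(c\sqrt{L/T})$. Hence $|a_T|=O(c^2)\le1/2$. Then $\operatorname{err}(x_T)\ge\varepsilon/2=E_T$, a contradiction.

This proves Theorem 3.3. ∎

## 6 Upper bound on the error of the iterates

We prove Theorems 3.1 and 3.2. The notation of Section 5 is not used here.

Let $K$ be a large absolute constant. For an integer $n$, put $b(n)=3K^2\log(2n/\delta)$. Call $n$ *quiet* if $\sigma\le b(n)^{-15}$, and set
$$L(n)=\begin{cases}2+3\log n/\log(1/\sigma)&\text{if }n\text{ is quiet},\\ b(n)&\text{otherwise.}\end{cases}$$
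Then $L(n)$ is nondecreasing and $2\le L(n)\le b(n)$.

The rule works in epochs, each of which divides the error bound by four. Within an epoch we number the steps from $1$ and write $b=b(n)$ and $L=L(n)$.

**Lemma 6.1 (one epoch).** *Let $\operatorname{err}(x_1)\le\beta/2$, and let $D$ bound the diameter of $\{x:\operatorname{err}(x)\le2\beta\}$. Let $n\ge28$ be a multiple of $14$, put $\eta=\beta/(KL)$, and assume $D^2\le\beta\eta n/K$.*

*There is a rule that runs for between $1$ and $n$ steps such that, with probability at least $1-\delta/n$, all its iterates have error at most $2\beta$ and the last has error at most $\beta/8$. If $\sigma=0$, this holds surely.*

*Proof of Theorems 3.1 and 3.2.* The initial error is at most $1$. Run epoch $i$ with $\beta_i=2\cdot4^{1-i}$. Take $D^2=16\beta_i$ in the strongly convex case and $D=1$ in the Lipschitz case. The hypothesis on $n$ becomes, respectively,
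$$n\ge16K^2L(n)/\beta_i\qquad\text{or}\qquad n\ge K^2L(n)/\beta_i^2.$$
Let $n_i$ be the least solution of the form $14\cdot2^j$. Monotonicity of $L$ gives $n_{i+1}\ge2n_i$, so the failure probabilities sum to at most $\delta$. Minimality gives $\beta_i=O(L(n_i)/n_i)$, respectively $\beta_i^2=O(L(n_i)/n_i)$.

An iterate of epoch $i$ has overall index $t\le2n_i$. So it remains to check that $L(n)/n=O(\Lambda^+(t)/t)$ for $n\ge t/2$, where we take $C=6K^2$.

Each formula for $L(n)$, divided by $n$, is decreasing up to a constant factor. The only remaining case is that $n$ is not quiet while $\sigma\le(2b(t))^{-15}$. Then $b(n)>2b(t)$, so $n>2t^2/\delta$ and $b(n)/n=O(n^{-1/2})=O(1/t)$. ∎

To prove Lemma 6.1 we need a bound for constant steps. Its proof is in Appendix A.

**Lemma 6.2.** *Fix $m\ge1$, $\gamma>0$, $a>0$ and $z\in\mathcal X$. Outside an event of probability $e^{-a}$, which is empty if $\sigma=0$, the condition $\eta_1=\dots=\eta_m=\gamma$ implies*
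$$f(x_{m+1})\le f(z)+\frac{\|x_1-z\|^2}{2\gamma m}+\gamma(3+2\log m+a).$$

If $n$ is not quiet, take $n$ steps of size $\eta=\beta/(Kb)$. Apply Lemma 6.2 with $a=b$. Using $z=x_1$ for each $m\le n$ bounds all errors by $2\beta$. Using $z=x^*$ and $m=n$ bounds the last error by $3\beta/K$. This proves Lemma 6.1 in that case.

From now on $n$ is quiet.

### 6.1 The rule

Put $\eta_{\min}=\eta/b$, so that $\beta\le Kb^2\eta_{\min}$. A *window* is an interval $I\subseteq\{1,\dots,n\}$. Its *mass* and *center* are
$$H(I)=\sum_{t\in I}\eta_t,\qquad\bar x_I=\frac1{H(I)}\sum_{t\in I}\eta_tx_t.$$
Suppose that $J$ ends before $I$ starts, and let $\Delta$ be the length of the smallest window containing both. We say that $J$ is *linked* to $I$ if
$$\sigma\Delta\le|I|\qquad\text{and}\qquad\|x_t-\bar x_J\|\le\beta\sqrt\Delta\ \text{ for all }t\in I.$$

The rule assigns to each window a label $U(I)$, intended as an upper bound on $\operatorname{err}(\bar x_I)$.

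> **Algorithm 1.** Set $v_1=\beta/2$. For $t=1,\dots,n$:
>
> 1. Let $\eta_t$ be $\eta\,(1-v_t/\beta)$, clipped to $[\eta_{\min},\eta]$, and take the SGD step.
> 2. For each window $I$ ending at $t$, let $U(I)$ be the least of the following numbers, or $+\infty$ if there are none:
>    - $v_t$, if $I=\{t\}$;
>    - $\beta/16$, if $I=I_0:=\{1,\dots,n/14\}$;
>    - $U(J)+\eta_{\min}+\frac1{H(I)}\sum_{r\in I}\eta_r\langle\hat g_r,x_r-\bar x_J\rangle$, for each $J$ linked to $I$.
> 3. Set $v_{t+1}=U(\{t\})+2\eta_t$. Stop if $v_{t+1}\le\beta/8$.

The centers are used only to choose the scalar $\eta_t$. The iterates follow the plain SGD update.

We work on the event that the following inequalities hold for all indices, with sums cut off when the epoch stops:
$$\sum_{r\in I}\eta_r\langle\hat z_r,x_r-\bar x_J\rangle\,\mathbf 1\{\|x_r-\bar x_J\|\le\beta\sqrt\Delta\}\le\sigma\eta\beta\sqrt{2b\Delta|I|},\tag{8}$$
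$$\sum_{r=s}^{t-1}\eta_r\langle\hat z_r,x_r-x_s\rangle\,\mathbf 1\{\|x_r-x_s\|\le\beta\sqrt{t-s}\}\le\sigma\eta\beta(t-s)\sqrt{2b},\tag{9}$$
$$\sum_{r\in I_0}\eta_r\langle\hat z_r,x_r-x^*\rangle\,\mathbf 1\{\|x_r-x^*\|\le D\}\le\sigma\eta D\sqrt{2bn}.\tag{10}$$
We also require the conclusion of Lemma 6.2 for every window, with $\gamma=\eta_{\min}$, $a=b$, and $z$ the first iterate of the window.

There are at most $2n^4$ conditions. By Azuma's inequality and Lemma 6.2, each fails with probability at most $e^{-b}$. The total is at most $\delta/n$, and nothing fails if $\sigma=0$.

### 6.2 Bounding the error

Say that the labels are *valid* if $U(I)\ge\operatorname{err}(\bar x_I)$ and $v_t\ge\operatorname{err}(x_t)$ for all those computed so far.

**Claim 6.3.** *The labels are valid until $U(I_0)$ is computed. They remain valid afterwards if $\operatorname{err}(\bar x_{I_0})\le\beta/16$.*

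*Proof.* Step 3 preserves validity because $f$ is $1$-Lipschitz. If $J$ is linked to $I$, convexity gives
$$f(\bar x_I)\le f(\bar x_J)+\frac1{H(I)}\sum_{r\in I}\eta_r\langle\hat g_r+\hat z_r,x_r-\bar x_J\rangle.$$
We have $H(I)\ge|I|\eta/b$ and $\sigma\Delta\le|I|$. So by (8), the noise contributes at most $\sqrt{2\sigma}\,b^{3/2}\beta\le\eta_{\min}$. ∎

**Claim 6.4.** *While the labels are valid, $\operatorname{err}(x_t)\le2\beta$ and $\|x_t-x_s\|\le\beta\sqrt{|t-s|}$.*

*Proof.* The error bound is clear if $v_t\le\beta$. Otherwise, let $s\le t$ be minimal such that $v_s,\dots,v_t$ all exceed $\beta$. Then $v_s\le\beta+2\eta$, and steps $s,\dots,t-1$ have size $\eta_{\min}$. Lemma 6.2 gives $\operatorname{err}(x_t)\le v_s+2b\eta_{\min}\le2\beta$.

For the distance, fix $s$ and use induction on $t>s$. Sum (1) with $z=x_s$, and use the subgradient inequality and (9):
$$\|x_t-x_s\|^2\le(t-s)(4\beta\eta+4\eta^2+2\beta\eta)\le\beta^2(t-s).\qquad∎$$

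In particular, while the labels are valid, the distance condition in the definition of a link holds automatically.

### 6.3 Bounding the slowdown

The next lemma says that labels rise by only $O(L)$ step sizes on average. Its proof is in Appendix B.

**Lemma 6.5.** *Let the window $S$ begin at time $s$, immediately after the window $J$, with $H(J)\le4H(S)$. Suppose that all steps in $S$ are at most $\eta'$, and that the distance bound of Claim 6.4 holds on $J\cup S$.*

*There is a random $\rho\in S$, whose law is within total variation distance $1/20$ of the weights $\eta_t/H(S)$, such that*
$$\mathbb E\,U(\{\rho\})\le U(J)+\frac{\|x_s-\bar x_J\|^2}{H(S)}+4L\eta'.$$

Here the trajectory is fixed and only $\rho$ is random.

**Lemma 6.6.** *If the labels are valid up to $v_{t_0}$, then $\sum_{t\le t_0}\eta_t\ge\eta t_0/7$.*

*Proof.* Let $j^*=\lfloor\log_2b\rfloor$. For $1\le j\le j^*$, define
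$$a_j=(1-2^{-j})\beta,\qquad\gamma_j=2^{-j}\eta,\qquad A_j=\{t\le t_0:v_t>a_j\}.$$
Steps in $A_j$ are at most $\gamma_j$, and steps outside $A_j$ are at least $\gamma_j$. Since $v_{t+1}\le v_t+2\eta_t$, the inequality $v_t\le a_j$ implies $v_{t+1}\le a_{j+1}$.

We claim that $H(A_{j+1})\le H(A_j)/10$ for $j<j^*$, where $H$ again denotes the sum of the step sizes.

Consider a maximal run $[s,e]$ of $A_j$. We have $s\ge2$ and $s\notin A_{j+1}$, so we may assume $e>s$. The preceding observations give $\eta_s\ge\gamma_j/2$ and $\eta_{s-1}\le2\gamma_j$.

Apply Lemma 6.5 to $J=\{s-1\}$ and $S=[s,e-1]$. We have $U(J)\le a_j$, and the distance term is at most $32\gamma_j$. So
$$\mathbb E\,v_{\rho+1}\le a_j+(34+4L)\gamma_j\le a_j+21L\gamma_j.$$
Also $v_{\rho+1}>a_j$ always, and $a_{j+1}-a_j=KL\gamma_j/2$. By Markov's inequality, $\rho+1\in A_{j+1}$ with probability at most $42/K\le1/20$. Therefore
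$$\sum_{t\in S:\ t+1\in A_{j+1}}\eta_t\le H(S)/10.$$
The step just before a run of $A_{j+1}$ is at least as large as the last step of that run. So the left side is at least $H(A_{j+1}\cap[s,e])$. Summing over runs proves the claim.

Let $H=\sum_{t\le t_0}\eta_t$ and $A_{j^*+1}=\varnothing$. Steps outside $A_1$ are at least $\eta/2$, and steps in $A_j\setminus A_{j+1}$ are at least $\gamma_j/2$. Hence
$$t_0\le\frac H\eta\Big(2+\sum_{j\ge1}2^{j+1}10^{1-j}\Big)=\frac{7H}\eta.\qquad∎$$

*Proof of Lemma 6.1 for quiet $n$.* Suppose that the epoch performs step $n/14$. By Claim 6.3 and Lemma 6.6, $H(I_0)\ge\eta n/98$. By Claim 6.4, $\|x_t-x^*\|\le D$ on $I_0$. Summing (1) with $z=x^*$ and using (10),
$$\operatorname{err}(\bar x_{I_0})\le\frac{49D^2}{\eta n}+2\eta+\frac{98\,\sigma\sqrt{2b}\,D}{\sqrt n}\le\frac\beta{16}.$$
So the labels are valid throughout the epoch, and every error is at most $2\beta$.

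It remains to show that the test in step 3 is met. Suppose it is not, and let $S=\{n/14+1,\dots,n\}$. Lemma 6.6 gives $H(S)\ge\eta n/14\ge H(I_0)$. By Lemma 6.5 with $J=I_0$,
$$\mathbb E\,v_{\rho+1}\le\frac\beta{16}+\frac{14D^2}{\eta n}+4L\eta+2\eta\le\frac\beta8.$$
So the test is met for some $\rho\in S$, a contradiction. ∎

## Appendix A: Proof of Lemma 6.2

We use a moving comparator, an idea due to Zamani and Glineur [15] and applied to SGD by Liu and Zhou [7]. The telescoping sum leaves a negative term, which absorbs the variance of the noise.

For $1\le t\le m$, write $R=R_t=m-t+1$. Set $z_0=z$ and $z_t=(Rz_{t-1}+x_t)/(R+1)$. Let
$$e_t=\|x_t-z_{t-1}\|,\qquad d_t=\|x_t-z_t\|=\frac R{R+1}e_t.$$
If all steps equal $\gamma$, convexity and (1) give
$$f(z_t)-f(z_{t-1})\le\frac{f(x_t)-f(z_t)}R\le\frac1R\Big(\frac{d_t^2-e_{t+1}^2}{2\gamma}+2\gamma+\langle\hat z_t,x_t-z_t\rangle\Big).$$
Note that $d_t^2/R=e_t^2/(R+1)-d_t^2/R^2$. Summing over $t$,
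$$f(z_m)-f(z)\le\frac{e_1^2}{2\gamma(m+1)}-\frac{e_{m+1}^2}{2\gamma}+2\gamma(1+\log m)+Z,$$
where
$$Z=\sum_{t=1}^m\Big(\frac{\langle\hat z_t,x_t-z_t\rangle}{R_t}-\frac{d_t^2}{2\gamma R_t^2}\Big).$$
Whatever the step sizes are, Hoeffding's lemma gives $\mathbb E\,e^{Z/\gamma}\le1$. So $Z\le\gamma a$ outside an event of probability $e^{-a}$, and $Z\le0$ if $\sigma=0$. Finally,
$$f(x_{m+1})\le f(z_m)+e_{m+1}\le f(z_m)+\frac{e_{m+1}^2}{2\gamma}+\frac\gamma2.\qquad∎$$

## Appendix B: Proof of Lemma 6.5

Let $M=\sigma^{-1/3}\ge b^5$, with $M=\infty$ if $\sigma=0$.

We use one observation repeatedly. Let a window $S'\subseteq S$ start at time $s'$, and cut it into windows to each of which $J'$ is linked. Choose one piece $I$ with probability proportional to its mass. By the definition of the labels and by (1),
$$\mathbb E\,U(I)\le U(J')+\frac{\|x_{s'}-\bar x_{J'}\|^2}{2H(S')}+3\eta'.\tag{11}$$

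If $H(S)\le M^2\eta$, cut $S$ into single steps. Then $|J\cup S|\le5bM^2\le M^3$, so $J$ is linked to each of them, and (11) proves the lemma. This covers $\sigma=0$.

Otherwise, set $J_0=J$ and $\ell_k=(1-4/M)H(S)M^{-k}$. Given $J_k$, let $S_k$ be the shortest window immediately after it with mass at least $\ell_k$.

- If $\ell_k>M^2\eta$, cut $S_k$ into windows of mass between $\ell_{k+2}$ and $3\ell_{k+2}$. This is possible because every step is smaller than $\ell_{k+2}$.
- If $\ell_k\le M^2\eta$, cut $S_k$ into single steps.

Choose a piece $J_{k+1}$ with probability proportional to its mass. Stop after the first stage $\kappa$ of the second kind, and let $J_{\kappa+1}=\{\rho\}$.

*The windows fit in $S$.* For $k\le\kappa$ we have $\ell_k\ge M\eta$, so $H(S_k)\le(1+1/M)\ell_k$. These masses sum to at most $H(S)$. Also $\ell_0\le n\eta$, so the number of stages is $\kappa+1\le\log n/\log M\le L$.

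*The links exist.* The window $J_k\cup S_k$ has mass at most $6\ell_k$, and hence length at most $6b\ell_k/\eta$. Each piece has length at least $\ell_{k+2}/\eta$. The ratio is at most $6bM^2\le1/\sigma$.

*The label is small.* Apply (11) at each stage. For $k=0$, use $2H(S_0)\ge H(S)$. For $k\ge1$, the distance term is at most
$$\frac{\beta^2|J_k|}{2\ell_k}\le\frac{3\beta^2}{2M\eta_{\min}}\le\frac{3K^2}{2b}\,\eta_{\min}\le\eta'.$$
Summing over the stages gives the stated inequality.

*The law of $\rho$ is correct.* Lay the steps along a line, step $t$ occupying an interval of length $\eta_t$. Let $\nu_k$ be the law of a uniform point of the random window $S_k$.

Choosing $J_{k+1}$ amounts to choosing a uniform point $a$ of $S_k$. For $k<\kappa$, the window $S_{k+1}$ starts within $3\ell_{k+2}$ of $a$. So its uniform distribution is within total variation distance $4/M$ of the uniform distribution on $[a,a+\ell_{k+1}]$. Averaged over $a$, the latter is within $1/M$ of uniform on $S_k$.

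Thus $\nu_{k+1}$ is within $5/M$ of $\nu_k$, and $\nu_0$ is within $4/M$ of uniform on $S$. The step $\rho$ is the one containing a point drawn from $\nu_\kappa$. The total distance is at most $5L/M\le1/20$. ∎

## Appendix C: Scaling

In the strongly convex case, replace the function of Section 5 by $x\mapsto f(10x)/100$. In the Lipschitz case, replace it by $x\mapsto f(4x)/40$. Rescale the domain and the oracle accordingly.

The resulting instances satisfy the normalizations of Section 2, and their noise is at most $\sigma/10$. A rule for the rescaled instance corresponds to a rule for the original one, with the same trajectory up to scaling. Errors change by a constant factor.
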